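# The Price of Coordinate-Wise Clipping in Asynchronous Heavy-Tailed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping is the usual defense against gradient noise that has only an $\alpha$-th moment, $\alpha\in(1,2)$. Sun et al. (2026) showed that it retains the optimal nonconvex rate in asynchronous training with local updates. However, their algorithms clip each coordinate, while their analysis clips the Euclidean norm. We determine what this difference costs. If $S\ge3$ blocks of coordinates are clipped separately, the best tuning needs

$$\Theta\Big(\min\Big\{S^{1-\alpha/2}\,\epsilon^{-\frac{3\alpha-2}{\alpha-1}},\ \epsilon^{-\frac{2\alpha}{\alpha-1}}\Big\}\Big)$$

stochastic gradients to reach gradient norm $\epsilon$. The lower bound holds for every buffer size and delay pattern. It allows all schedules of learning rates, client and server thresholds, and staleness weights, provided local steps are short. Client-side clipping with constant parameters matches it. In particular, in dimension $d$, coordinate-wise clipping has no worst-case advantage over unclipped SGD until the number of gradients exceeds order $d^\alpha$.

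## 1 Introduction

Heavy-tailed gradient noise slows down SGD, and clipping the Euclidean norm of each gradient restores the optimal rate $T^{-(\alpha-1)/(3\alpha-2)}$ on smooth nonconvex objectives (Zhang et al., 2020). In distributed training it is attractive to clip each coordinate or each layer instead. This needs no global norm and imitates adaptive preconditioning without extra memory (Lee et al., 2025).

Sun et al. (2026) bring this approach to buffered asynchronous training with local updates. They study client-side clipping ($SGDClip$) and two-sided clipping ($Clip^2$), and add staleness-aware downplaying (SD) and delay compensation (DC). For each variant they obtain the optimal rate with dimension-free constants. Their algorithms and experiments use coordinate-wise clipping, but their Lemma 2, on which the guarantees rest, concerns Euclidean clipping. This leaves open whether some tuning of the coordinate-wise algorithms has the same guarantee.

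In this work, we show that no tuning with short local steps does. A threshold must let through rare large values in a single coordinate, because these may carry the whole signal. It then also lets through an outlier of that size in all coordinates at once, and such outliers can undo the progress made between them.

**Contributions.** (1) We prove a lower bound for clipping on $S$ blocks that exceeds the general lower bound by the factor $\min\{S,(L\Delta/\epsilon^2)^{1/(\alpha-1)}\}^{1-\alpha/2}$, for smoothness $L$ and initial gap $\Delta$. Buffers and delays may be arbitrarily large, and hyperparameters may vary arbitrarily over time. (2) We prove a matching upper bound for vanilla $SGDClip$, with linear speedup in the buffer size and the number of local steps. (3) We deduce the optimal number of rounds up to a constant. Server clipping, SD and DC cannot improve its order.

## 2 Related Work

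**Heavy-Tailed Optimization.** The general lower bound is $\Omega(\epsilon^{-(3\alpha-2)/(\alpha-1)})$ gradients (Zhang et al., 2020; Liu and Zhou, 2025). To our knowledge, no larger bound was known for optimally tuned coordinate-wise clipping in this setting. Lee et al. (2025) state guarantees for it up to $O(d)$ factors. Zhang et al. (2020) show that it can help under coordinate-wise moment assumptions, and Armacki et al. (2025) analyze it under symmetric or symmetrized noise. Fatkhullin et al. (2025) obtain $O(\epsilon^{-2\alpha/(\alpha-1)})$ for unclipped minibatch SGD. They also prove a lower bound of that order for SGD with polynomial step sizes on Hölder-smooth functions. Algorithm-specific lower bounds exist for AdaGrad in one dimension (Liu, 2026) and for Adam under coordinate-wise assumptions (Kim and Fan, 2026).

**Asynchronous Distributed Training.** Buffered aggregation is due to Nguyen et al. (2022). Wu and Luo (2026) attain the optimal heavy-tailed complexity with normalized momentum and no local updates. Erickson and Johansson (2026) analyze asynchronous Euclidean clipping under sub-Weibull noise. Our upper bound adapts the delay analysis of Stich and Karimireddy (2020) and the clipping lemma of Sun et al. (2026).

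**Hard Instances.** Fitting a smooth function to a trajectory so that the gradient stays large is a technique of Cartis et al. (2010) and Drori and Shamir (2020). Two-point noise is the standard way to expose clipping bias (Koloskova et al., 2023). We use both ideas. Our new ingredient is a moving staircase that dense, zero-mean noise climbs under any prescribed schedule.

**Notations.** $M$ is the buffer size, $K$ the number of local steps, $T$ the number of rounds, and $n=TMK$ the number of gradient calls. Norms are Euclidean. The constants $c,C>0$ depend only on $\alpha$ and are not optimized.

## 3 Asynchronous Block-Wise Clipping

All clients share an objective $F:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$. A *job* is one client's run of $K$ local steps. We number the calls $s=1,\dots,n$ by the round in which they are aggregated, then by job, then by local step. Call $s$, made at the point $z_s$, returns $g_s=\nabla F(z_s)+\xi_s$, where

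$$\mathbb E_s[\xi_s]=0,\qquad \mathbb E_s\|\xi_s\|^\alpha\le D^\alpha \tag{1}$$

and $\mathbb E_s$ conditions on all earlier calls. An *instance* is such an objective together with such noise. As in Sun et al. (2026), the goal is

$$\min_{t\le T}\mathbb E\|\nabla F(x_t)\|\le\epsilon. \tag{2}$$

**Block-Wise Clipping.** Fix a partition of the coordinates into $S$ nonempty blocks. The map $Clip(u,\cdot)$ projects each block onto the ball of radius $u$. Thus $S=1$ is Euclidean clipping, $S=d$ is coordinate-wise clipping, and layer-wise clipping lies in between.

**The Algorithms.** Let $x_0=0$. In round $t$ the server receives $M$ jobs, whose calls form the set $I_t$. A job with delay $p\in\{1,\dots,t\}$ started from $x_{t-p}$. The query points and global models are

$$z_s=x_{t-p}-\ell_s\sum_{r<s\text{ in the same job}}Clip(u_s,g_r),\qquad x_t=x_{t-1}-Clip\Big(H_t,\sum_{s\in I_t}\gamma_s\,Clip(u_s,g_s)\Big). \tag{3}$$

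Here $\ell_s,\gamma_s\ge0$ and $u_s\in(0,\infty]$ are constant within each job, and $H_t\in(0,\infty]$. These numbers form the *tuning*. The delays and the tuning are arbitrary but fixed in advance.

With local learning rate $\eta_\ell$, server learning rate $\eta$, server threshold $\tilde u$ and aggregation weight $w$, we have $\ell_s=\eta_\ell$, $\gamma_s=\eta\eta_\ell w/M$ and $H_t=\eta\tilde u$. The choice $w=1$ gives $Clip^2$, and setting also $\tilde u=\infty$ gives $SGDClip$. SD corresponds to $w=1/p$, and any other staleness weight is allowed too. The server- and client-centric schemes differ only in their delay patterns. DC adds, inside the server's clip, a coordinate-wise multiple of $x_{t-1}-x_{t-p}$ for each job. We treat it in Section 4.3.

**Short Local Steps.** A tuning is *admissible* if $K=1$ or if, for all $s$,

$$(K-1)\,\ell_s\le 1/L\qquad\text{and}\qquad (K-1)\,\ell_s u_s\le\sqrt{\Delta/L}. \tag{4}$$

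This does not restrict the server's step sizes. The tunings behind the rates of Sun et al. (2026) have $\eta_\ell\to0$ and $\eta_\ell u\to0$, so they are admissible for large $T$.

## 4 Convergence Analysis

Complete proofs are in Appendix B. Throughout, we write

$$m:=\frac{L\Delta}{\epsilon^2},\qquad b:=\Big(\frac D\epsilon\Big)^{\frac{\alpha}{\alpha-1}},\qquad \Pi:=\min\Big\{S,\ m^{\frac1{\alpha-1}}\Big\}^{1-\alpha/2}.$$

The optimal number of calls over all methods is of order $mb$. *We show that block-wise clipping multiplies it by a factor of order $\Pi$.*

### 4.1 A Lower Bound for Every Schedule

**Theorem 1.** *Let $S\ge3$ and $m,b\ge C$. Fix any $T,M,K$, any delay pattern and any admissible tuning. If*

$$TMK\le c\,m\,b\,\Pi,$$

*then there is an instance on which, with probability at least $3/4$, every global model and every query point of (3) has gradient norm $\sqrt2\,\epsilon$. In particular, (2) fails.*

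*If $M=K=1$, the noise vectors are independent and their laws do not depend on the iterates. If the tuning is also constant, they are i.i.d.*

**Remark 1.** The exponent comes from a dichotomy. Let $k\asymp\min\{S,m^{1/(\alpha-1)}\}$ and $h\asymp\epsilon/(Lk^{1-\alpha/2})$, and consider an outlier of size $\epsilon b$ in one block.

If it moves the model by less than $h$, we hide the signal in such outliers, and the call gains only about $\epsilon h/b$. Otherwise, an outlier in $k$ blocks at once can move the model by $h\sqrt k$. These dense outliers must be $k^{\alpha/2}$ times rarer. But each can raise the objective by about $Lh^2k\asymp\epsilon hk^{\alpha/2}$, which cancels the progress made between them.

In our instance the gradient is the same at all visited points, so staleness has no effect.

**Corollary 2.** *(a) Fix $L,\Delta,D,M,K$. Run $SGDClip$ or $Clip^2$ with the tuning of Sun et al. (2026), namely $\eta\asymp1$, $\eta_\ell\asymp T^{-\alpha/(3\alpha-2)}$, $u\asymp T^{1/(3\alpha-2)}$ and, for $Clip^2$, $\tilde u\asymp\eta_\ell u$. With coordinate-wise clipping and $d\ge T$, some instance has*

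$$\min_{t\le T}\mathbb E\|\nabla F(x_t)\|=\Omega\Big(T^{-\frac\alpha2\cdot\frac{\alpha-1}{3\alpha-2}}\Big).$$

*(b) For $K=1$ and no clipping, Theorem 1 holds in $\mathbb R^3$ with $\Pi=m^{(2-\alpha)/(2\alpha-2)}$.*

### 4.2 Vanilla $SGDClip$ Matches the Lower Bound

**Theorem 3.** *Let $S\ge1$ and $m,b\ge1$, and suppose all delays are at most $\tau$. If*

$$T\ge C\,m\Big(\tau+\frac{b\,\Pi}{MK}\Big),$$

*then $SGDClip$ with a suitable constant, admissible tuning achieves (2) on every instance.*

The tuning pairs a small local learning rate with a large server learning rate, so local steps act as a minibatch.

**Remark 2.** Fix $L,\Delta,D$, and suppose the delay term is not dominant. By Theorems 1 and 3, the best error of coordinate-wise clipping after $n$ calls in dimension $d\ge3$ is

$$\Theta\Big(\min\Big\{\big(d^{1-\alpha/2}/n\big)^{\frac{\alpha-1}{3\alpha-2}},\ n^{-\frac{\alpha-1}{2\alpha}}\Big\}\Big).$$

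The second term is the rate of unclipped SGD, and the two terms cross at $n=d^\alpha$. *The optimal exponent therefore survives for fixed $d$, but it appears only after order $d^\alpha$ gradients.*

### 4.3 Delays, Downplaying and Compensation

The term $m\tau$ is necessary by the standard depth argument (Woodworth et al., 2018), once we check that short local steps cannot bypass it.

**Proposition 1.** *Let $d\ge m\ge C$, and give every job of round $t$ the delay $\min\{t,\tau\}$. If $T\le c\,m\tau$, there is a noiseless instance on which every admissible tuning fails (2), with or without DC.*

Let $T^\star$ be the least $T$ such that, for every pattern with delays at most $\tau$, some admissible tuning, with or without DC, achieves (2) on all instances.

**Corollary 4.** *If $S\ge3$, $m,b\ge C$ and $d\ge m$, then*

$$T^\star=\Theta\Big(m\tau+\frac{m\,b\,\Pi}{MK}\Big).$$

Indeed, the DC correction vanishes when all delays equal one, so Theorem 1 applies to that pattern. Proposition 1 gives the other term, and Theorem 3 gives the upper bound. The condition $d\ge m$ is needed only for the term $m\tau$.

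**Remark 3.** For $S=1$ and fixed $M,K$, Theorem 3 keeps the optimal rate for delays up to order $T^{\alpha/(3\alpha-2)}$. This is the square of the tolerance that Sun et al. (2026) prove for vanilla $SGDClip$. It agrees with the delay threshold of Wu and Luo (2026).

## 5 Conclusion & Discussions

We determined the complexity of asynchronous block-wise clipping up to constants. For coordinate-wise clipping, the dimension-free optimal rate cannot be recovered by a second clip, a larger buffer, staleness weights or hyperparameter schedules. Clipping a bounded number of blocks does recover it.

Our results use Euclidean assumptions, so they do not conflict with benefits of coordinate-wise clipping in other geometries. The lower bound does not cover tunings that react to the observed gradients or that differ between blocks. For DC it holds in the worst case over delay patterns, not for each pattern. Whether long local runs that violate (4) can reduce the factor $\Pi$ remains open.

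## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- Armacki, A., Bajović, D., Jakovetić, D., and Kar, S. (2025). Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization. arXiv:2507.09093.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- Cartis, C., Gould, N., and Toint, P. (2010). On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*.
- Drori, Y. and Shamir, O. (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML*.
- Erickson, S. and Johansson, M. (2026). Clipping makes distributed and federated asynchronous SGD robust to stragglers. arXiv:2606.13287.
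- Fatkhullin, I., Hübler, F., and Lan, G. (2025). Can SGD handle heavy-tailed noise? arXiv:2508.04860.
- Kim, J. and Fan, C. (2026). Coordinatewise epsilon for Adam under heavy-tailed noise. arXiv:2611.09596.
- Koloskova, A., Hendrikx, H., and Stich, S. (2023). Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. *ICML*.
- Lee, S. H., Zaheer, M., and Li, T. (2025). Efficient distributed optimization under heavy-tailed noise. *ICML*.
- Liu, Z. (2026). Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694.
- Liu, Z. and Zhou, Z. (2025). Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. *ICLR*.
- Nguyen, J., et al. (2022). Federated learning with buffered asynchronous aggregation. *AISTATS*.
- Stich, S. and Karimireddy, S. P. (2020). The error-feedback framework: SGD with delayed gradients. *JMLR*.
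- Sun, J., Yao, D., Gong, X., Rabbani, T., Zaheer, M., and Li, T. (2026). Asynchronous heavy-tailed optimization. arXiv:2602.18002.
- Woodworth, B., Wang, J., Smith, A., McMahan, B., and Srebro, N. (2018). Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*.
- Wu, Y. and Luo, L. (2026). Optimal asynchronous stochastic nonconvex optimization under heavy-tailed noise. arXiv:2601.19379.
- Zhang, J., et al. (2020). Why are adaptive methods good for attention models? *NeurIPS*.

# Supplementary Materials

## A Convergence Result Comparison

| Source | Method | Rounds | Delays |
|---|---|---|---|
| Zhang et al. (2020); Liu and Zhou (2025) | General lower bound, $M=K=1$ | $\Omega(mb)$ | None |
| Wu and Luo (2026) | Normalized momentum, $M=K=1$ | $O(mb)$ | Discarded beyond $\Theta(b)$ |
| Sun et al. (2026) | $SGDClip$, $Clip^2$ with $S=1$ | $O(mb)$ | $\tau=O(\sqrt b)$ |
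| Theorem 1 | Any admissible tuning, $S\ge3$ | $\Omega(mb\Pi/(MK))$ | Every pattern |
| Theorem 3 | $SGDClip$, $S\ge1$ | $O(m\tau+mb\Pi/(MK))$ | At most $\tau$ |

## B Complete Proofs

### B.1 The Lower Bound

A gradient moves the client's iterate and the server's model by different amounts. The following lemma finds a jump that lands both on a flat part of a staircase.

**Lemma 1.** *Let $r\ge0$, $|\phi|\le1/20$ and $0\le R\le1/200$. There is $y\in[1/2,20]$ such that $\phi+R+y$ is within $1/20$ of a positive integer and $ry$ is within $1/10$ of a nonnegative integer.*

*Proof.* If $r\ge10$, the closed interval of length $1/10$ centered at $1-\phi-R$ contains a point $y$ with $ry\in\mathbb Z$. If $r<10$, Dirichlet's approximation theorem gives $j\in\{1,\dots,20\}$ with $rj$ within $1/20$ of an integer. Take the least such $j$, put $y=j-R$, and use $rR\le1/20$. ∎

**Proof of Theorem 1.** Put $C_1=10^{12}$ and

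$$k=\min\Big\{S-2,\ \Big\lfloor\Big(\frac m{24C_1}\Big)^{\frac1{\alpha-1}}\Big\rfloor\Big\},\qquad h=\frac{C_1\epsilon}{Lk^{1-\alpha/2}},$$

$$A=\epsilon hk^{\alpha/2},\qquad \beta=\frac{100\epsilon}A,\qquad v=200^{-\frac1{\alpha-1}}\epsilon b.$$

For $m,b\ge C$ we have $k\ge1$, $k^{1-\alpha/2}\asymp\Pi$, $v\ge2\epsilon$, and

$$\frac{C_1\epsilon^2}L\le A\le\frac\Delta{24},\qquad \frac A{h^2k}=\frac L{C_1},\qquad 200\,\epsilon v^{\alpha-1}=D^\alpha. \tag{5}$$

Choose one coordinate from each of $k+2$ blocks. The objective and the noise will involve only these coordinates, so $Clip$ acts on each of them as scalar clipping. Write $x[1],x[2]$ for the first two. Call the other $k$ coordinates *dense*, and write $\bar x$ for their average. Let $G=-\epsilon(e_1+e_2)$.

*Step 1: the schedule.* A call $s\in I_t$ is *strong* if

$$\min\{\gamma_su_s,\ \gamma_sv,\ H_t\}\ge20h,$$

and *weak* otherwise. Let $\omega_s=\gamma_s\min\{\epsilon,u_s\}$. Let $P_t$ and $Q_t$ be the sums of $\omega_s$ over the strong and the weak calls of round $t$, respectively. Define

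$$a_0=0,\qquad a_t=a_{t-1}+\min\{P_t+Q_t,H_t\},\qquad c_t=\min\{P_t,H_t\}.$$

If every call returns $-\epsilon$ in the first coordinate, then $x_t[1]=a_t$. This coordinate serves as a deterministic clock.

Round $t$ is *short* if $\beta c_t<1/200$, and then we put $\theta_t=\beta c_t$. Otherwise it is *long*, and we put $\theta_t=\lceil\beta c_t\rceil$. In both cases $\theta_t\le201\beta(a_t-a_{t-1})$. Hence there is a $201\beta$-Lipschitz function $\delta_0:\mathbb R\to\mathbb R$ with $\delta_0(a_t)=\theta_1+\dots+\theta_t$ for $0\le t\le T$.

Let $\delta(a)$ be the average of $\delta_0$ over the interval centered at $a$ with radius $1/(50\cdot201\beta)$. Then

$$|\delta-\delta_0|\le\tfrac1{100},\qquad|\delta'|\le201\beta,\qquad \mathrm{Lip}(\delta')\le50(201\beta)^2.$$

*Step 2: the objective.* Let $\sigma$ equal $j$ on $[j-\frac14,j+\frac14]$ for each integer $j$. Between these intervals, let $\sigma'$ be a symmetric tent of height $4$. Thus $0\le\sigma'\le4$ and $\mathrm{Lip}(\sigma')\le16$.

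Let $\chi(0)=0$, with $\chi'=1$ on $[-\Delta/2,\infty)$, $\chi'=0$ on $(-\infty,-3\Delta/2]$, and $\chi'$ affine in between. Define

$$\varphi(x)=\frac{\bar x}h+\delta(x[1]),\qquad \Lambda(x)=\langle G,x\rangle+A\,\sigma(\varphi(x)),\qquad F=\chi\circ\Lambda.$$

Then $F(0)=0$ and $F\ge-\Delta$.

To check smoothness, put $\Gamma^2=1/(h^2k)+(201\beta)^2$. Then $\|\nabla\varphi\|\le\Gamma$ and $\mathrm{Lip}(\nabla\varphi)\le50\Gamma^2$. Since $\beta\le100/(h\sqrt k)$, (5) gives $A\Gamma^2\le(1+20100^2)L/C_1\le L/432$. Therefore

$$\mathrm{Lip}(\nabla\Lambda)\le216A\Gamma^2\le L/2,\qquad\|\nabla\Lambda\|^2\le4\epsilon^2+32A^2\Gamma^2\le4\epsilon^2+LA.$$

It follows that $\mathrm{Lip}(\nabla F)\le L/2+(4\epsilon^2+LA)/\Delta\le L$. By construction,

$$\nabla F(x)=G\quad\text{whenever}\quad\mathrm{dist}(\varphi(x),\mathbb Z)\le\tfrac14\ \text{ and }\ \Lambda(x)\ge-\Delta/2. \tag{6}$$

*Step 3: the noise.* We define random vectors $X_s$ and set $\xi_s=X_s-G$. The *ideal run* is (3) with $X_s$ in place of $g_s$. Until Step 6, $x_t$ and $z_s$ refer to the ideal run.

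We always set $X_s[1]=-\epsilon$. The other entries are as follows.

- At a weak call the dense entries are zero. With probability $\pi=2\epsilon/(v+\epsilon)$, independently of the past, $X_s[2]=-v$, which we call a *spike*. Otherwise $X_s[2]=+\epsilon$.
- At a strong call $X_s[2]=-\epsilon$, and every dense entry equals $-hY_s/\gamma_s$.

We choose $Y_s$ to maintain the invariant

$$\bar x_t/h+\delta_0(a_t)=N_t+\phi_t,\qquad N_t\in\mathbb Z,\quad|\phi_t|\le\tfrac1{20}, \tag{7}$$

starting from $N_0=\phi_0=0$. In a long round all $Y_s$ are zero, so (7) holds with $N_t=N_{t-1}+\theta_t$.

In a short round, give each strong call the share $\vartheta_s=\theta_t\omega_s/P_t\le\beta\gamma_s\epsilon$. Let $R_s$ be the sum of the shares from call $s$ to the end of the round. Let $y_s$ be given by Lemma 1 with $(r,\phi,R)=(\ell_s/\gamma_s,\phi_{t-1},R_s)$. As long as no jump has occurred in the round, set

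$$Y_s=\begin{cases}y_s\ \ (\text{a jump})&\text{with probability }\vartheta_s/(y_s+\vartheta_s),\\-\vartheta_s&\text{otherwise.}\end{cases}$$

After a jump, the remaining $Y_s$ of the round are zero.

Each $Y_s$, and also their sum over the round, has absolute value at most $20$. By the definition of a strong call, neither the client nor the server clips the dense coordinates. Without a jump, $\bar x/h$ decreases by $\theta_t$, so the left side of (7) is unchanged. With a jump at $s$, it increases by $R_s+y_s$, and Lemma 1 gives (7) with $N_t\ge N_{t-1}+1$. Given the earlier rounds, a jump occurs with probability at least

$$1-\prod_s(1-\vartheta_s/21)\ge1-e^{-\theta_t/21}\ge\theta_t/22. \tag{8}$$

We now verify (1). In all cases $\mathbb E_s[X_s]=G$. At a weak call, $\|\xi_s\|\le v$ and $\mathbb E_s\|\xi_s\|\le4\epsilon$, so $\mathbb E_s\|\xi_s\|^\alpha\le4\epsilon v^{\alpha-1}\le D^\alpha$. At a strong call, $h|Y_s|/\gamma_s\le v$ and $\mathbb E_s|Y_s|\le2\beta\gamma_s\epsilon$, so

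$$\mathbb E_s\|\xi_s\|^\alpha\le k^{\alpha/2}v^{\alpha-1}\cdot2h\beta\epsilon=200\,\epsilon v^{\alpha-1}=D^\alpha.$$

*Step 4: all points lie on flat parts of the staircase.* By (7), $\varphi(x_t)$ is within $0.06$ of $N_t$. Let $z$ be a query point of a job that started from $x_t$, and let $\ell,\gamma$ be that job's parameters. The difference $\varphi(z)-\varphi(x_t)$ has three parts.

- By (4), the clock moves by at most $\epsilon/L$. This changes $\delta$ by at most $201\beta\epsilon/L\le0.01$.
- The values $-\vartheta_s$ contribute at most $(K-1)(\ell/\gamma)\beta\gamma\epsilon\le0.01$ in absolute value.
- At most one jump occurs. It contributes $(\ell/\gamma)y_s$, which is within $0.1$ of a nonnegative integer.

The last two parts are absent for weak jobs. Hence $\varphi(z)$ is within $0.18$ of an integer that is at least $N_t$. By (4), each of the first two coordinates moves by at most $\sqrt{\Delta/L}$. Therefore

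$$\Lambda(z)\ge\Lambda(x_t)-2\epsilon\sqrt{\Delta/L}\ge\Lambda(x_t)-\Delta/8. \tag{9}$$

*Step 5: the objective stays high.* In a round without spikes, $x[1]+x[2]$ increases by

$$Clip(H_t,Q_t+P_t)-Clip(H_t,Q_t-P_t)\le2c_t.$$

Spikes add at most $40h$ each. Indeed, if $H_t<20h$, the server's output in coordinate 2 can change by at most $2H_t$. Otherwise each spike changes the server's input by at most $2\gamma_s\min\{u_s,v\}<40h$, and clipping is 1-Lipschitz.

Let $Z$ be the total number of spikes, and let $U_t=N_t-N_{t-1}-\beta c_t/50$. Since $2\epsilon c_t=A\beta c_t/50$, we obtain

$$\Lambda(x_t)\ge A(U_1+\dots+U_t)-40\epsilon hZ. \tag{10}$$

In a long round $U_t\ge0$. In a short round, (8) gives

$$\mathbb E\big[e^{-U_t}\mid\text{earlier rounds}\big]\le e^{\theta_t/50}\big(1-(1-e^{-1})\theta_t/22\big)\le1.$$

So $e^{-(U_1+\dots+U_t)}$ is a nonnegative supermartingale. By Ville's maximal inequality, all partial sums exceed $-3$ with probability at least $1-e^{-3}>7/8$.

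Next, $\mathbb EZ\le2n\epsilon/v$. If the constant $c$ of the theorem is small enough,

$$\mathbb E[40\epsilon hZ]\le80\,C_1\,200^{\frac1{\alpha-1}}\,\frac{n}{m\,b\,k^{1-\alpha/2}}\,\Delta\le\frac\Delta{64}.$$

This is the only use of the bound on $n$. By Markov's inequality, $40\epsilon hZ\le\Delta/8$ with probability at least $7/8$.

*Step 6: conclusion.* With probability at least $3/4$ both events hold. Then (5), (9) and (10) give $\Lambda\ge-3\Delta/8$ at every global model and query point of the ideal run. By Step 4 and (6), $\nabla F=G$ at all of them. Induction on $s$ shows that $g_s=G+\xi_s=X_s$, so the actual run equals the ideal run. Since $\frac34\sqrt2>1$, (2) fails.

If $K=1$, then $\ell_s$ plays no role in (3) and we may set it to zero. If also $M=1$, then $y_s=1-\theta_t$ regardless of the past. The $X_s$ are then independent, and they are identically distributed when the tuning is constant. ∎

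**Proof of Corollary 2.** (a) Take $\epsilon=c'\eta_\ell^{(\alpha-1)/2}$ for a small constant $c'$. For large $T$ we have $m^{1/(\alpha-1)}\le d-2$. Hence $h\asymp\epsilon^{1/(\alpha-1)}$ and $v\asymp\epsilon^{-1/(\alpha-1)}=o(u)$. It follows that

$$\min\{\gamma_su_s,\gamma_sv,H_t\}/h\asymp\eta_\ell\,\epsilon^{-2/(\alpha-1)}=(c')^{-2/(\alpha-1)}.$$

For small $c'$ every call is strong. Then $Z=0$, and the proof above needs no bound on $n$.

(b) Apply Theorem 1 with $S=d$ large. The objective depends only on the projection onto the span of $e_1$, $e_2$ and the all-ones vector on the dense coordinates. The noise lies in the same span. Without clipping, (3) commutes with linear isometries, so we may identify this span with $\mathbb R^3$. ∎

### B.2 The Upper Bound

For a vector $a$ with blocks $a_j$, and for $\Xi\in(0,\infty]$, define

$$\Phi(a)=\sum_j\|a_j\|\min\{\|a_j\|,u/2\},$$

$$B_\Xi=D^\alpha\big((u/2)^{1-\alpha}+\Xi^{1-\alpha}\big),\qquad V_\Xi=D^\alpha\min\{2u\sqrt S,\Xi\}^{2-\alpha}.$$

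Call a block *small* if $\|a_j\|\le u/2$, and *large* otherwise. Treating the two kinds separately gives

$$\|a\|\le\sqrt{\Phi(a)}+2\Phi(a)/u. \tag{11}$$

**Lemma 2.** *Let $u\ge40D$, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^\alpha\le D^\alpha$. Put $\xi'=\xi\mathbf 1\{\|\xi\|\le\Xi\}$, $\psi=Clip(u,a+\xi')$ and $\mu=\mathbb E\psi$. Then*

$$\langle a,\mu\rangle\ge\tfrac14\Phi(a)-\tfrac12B_\Xi^2,\qquad\|\mu\|^2\le4\Phi(a)+2B_\Xi^2,\qquad\mathbb E\|\psi-\mu\|^2\le V_\Xi.$$

*Proof.* Let $a_\circ,\mu_\circ$ be the restrictions of $a,\mu$ to the small blocks. On these blocks, $a+\xi'-\psi$ has norm at most $\|\xi\|\mathbf 1\{\|\xi\|>u/2\}$. Also $\|\mathbb E\xi'\|\le D^\alpha\Xi^{1-\alpha}$. Hence $\|a_\circ-\mu_\circ\|\le B_\Xi$, which gives

$$\langle a_\circ,\mu_\circ\rangle\ge\tfrac12\|a_\circ\|^2-\tfrac12B_\Xi^2,\qquad\|\mu_\circ\|^2\le2\|a_\circ\|^2+2B_\Xi^2.$$

Now let $j$ be a large block. With probability at least $9/10$ we have $\|\xi'\|\le u/4$. On that event $\langle a_j,a_j+\xi_j'\rangle\ge\|a_j\|^2/2$, and clipping scales the block by a factor of at least $u/(2\|a_j\|)$. So $\langle a_j,\psi_j\rangle\ge u\|a_j\|/4$. Otherwise $\langle a_j,\psi_j\rangle\ge-u\|a_j\|$. Thus $\langle a_j,\mu_j\rangle\ge u\|a_j\|/8$, while $\|\mu_j\|^2\le u^2\le2u\|a_j\|$. Summing over blocks proves the first two claims.

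The third follows from $\|\psi-Clip(u,a)\|\le\min\{\|\xi\|,\Xi,2u\sqrt S\}$. ∎

**Lemma 3.** *Run $SGDClip$ with constant $\gamma,\ell$ and finite $u\ge40D$. Put $W=\tau MK$ and $\rho=K\ell u\sqrt S$, and assume $L\gamma W\le1/100$. Let $\hat z$ be a uniformly random query point, $\hat\Phi=\Phi(\nabla F(\hat z))$, and $\mathcal E_\Xi=\{\max_s\|\xi_s\|\le\Xi\}$. Then*

$$\tfrac18\,\mathbb E\big[\hat\Phi\,\mathbf 1_{\mathcal E_\Xi}\big]\le\frac\Delta{\gamma n}+L\gamma V_\Xi+B_\Xi^2+48L^2\rho^2.$$

*Proof.* Consider the run driven by the truncated noise $\xi_s\mathbf 1\{\|\xi_s\|\le\Xi\}$. It agrees with the actual run on $\mathcal E_\Xi$, so it suffices to bound $\mathbb E\hat\Phi$ for this run.

Let $\psi_s$ be its clipped gradients and $\mu_s=\mathbb E_s\psi_s$. Put $w_s=-\gamma\sum_{r<s}\psi_r$, so that $x_t=w_{tMK+1}$. Smoothness and Young's inequality give

$$\begin{aligned}\mathbb EF(w_{s+1})\le{}&\mathbb EF(w_s)-\gamma\mathbb E\langle\nabla F(z_s),\mu_s\rangle+\frac\gamma{64}\mathbb E\|\mu_s\|^2\\&+16\gamma L^2\mathbb E\|w_s-z_s\|^2+\frac{L\gamma^2}2\big(\mathbb E\|\mu_s\|^2+V_\Xi\big).\end{aligned}$$

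The point $z_s$ is within $\rho$ of its job's starting model. That model differs from $w_s$ by $\gamma\sum_r\psi_r$, where $r$ ranges over a deterministic set of fewer than $W$ calls immediately before $s$. Split each $\psi_r$ into $\mu_r$ and a martingale difference, and sum over $s$. This yields

$$\sum_s\mathbb E\|w_s-z_s\|^2\le3n\rho^2+3n\gamma^2WV_\Xi+3\gamma^2W^2\sum_s\mathbb E\|\mu_s\|^2.$$

Now telescope the descent inequality. Since $L\gamma W\le1/100$, the total coefficient of $\sum_s\mathbb E\|\mu_s\|^2$ is at most $\gamma/32$, and that of $nV_\Xi$ is at most $L\gamma^2$. Apply Lemma 2 and divide by $\gamma n$. ∎

**Proof of Theorem 3.** Let $\kappa>0$ be a small constant depending on $\alpha$. Given $u$ and $V$, specified below, choose $\ell$ so that $L\rho=\kappa\epsilon$. This satisfies (4). Set $\gamma=\min\{1/(100LW),\sqrt{\Delta/(LVn)}\}$, so that

$$\frac\Delta{\gamma n}+L\gamma V\le\epsilon^2\Big(\frac{100mW}n+2\sqrt{\frac{mV}{n\epsilon^2}}\Big). \tag{12}$$

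Note that $\epsilon b\ge D$. Fix $C'\ge40$ such that $u\ge C'\epsilon b$ implies $D^\alpha(u/2)^{1-\alpha}\le\kappa\epsilon$. The hypothesis of the theorem reads $n\ge Cm(W+b\Pi)$, and we take $C$ large in terms of $\kappa$ and $C'$.

*Case $S\le m^{1/(\alpha-1)}$.* Take $u=C'\epsilon b$ and $V=V_\infty=(2C')^{2-\alpha}\epsilon^2b\Pi$. Then (12) is at most $\kappa^2\epsilon^2$. Lemma 3 with $\Xi=\infty$ gives $\mathbb E\hat\Phi=O(\kappa^2\epsilon^2)$, and (11) gives $\mathbb E\|\nabla F(\hat z)\|=O(\kappa\epsilon)$.

*Case $S>m^{1/(\alpha-1)}$.* Take $u\ge C'\epsilon b$. Put $\Xi_j=2^jDn^{1/\alpha}$ for $j\ge0$, and $V=D^\alpha\Xi_0^{2-\alpha}$. Then

$$\frac{mV}{n\epsilon^2}=\Big(\frac{mb\Pi}n\Big)^{\frac{2\alpha-2}\alpha},\qquad D^\alpha\Xi_0^{1-\alpha}=\epsilon\Big(\frac bn\Big)^{\frac{\alpha-1}\alpha},\qquad V_{\Xi_j}\le2^{j(2-\alpha)}V.$$

Lemma 3 and (12) therefore give $\mathbb E[\hat\Phi\mathbf 1_{\mathcal E_{\Xi_j}}]=O(2^{j(2-\alpha)}\kappa^2\epsilon^2)$. A union bound gives $\Pr(\mathcal E_{\Xi_j}^c)\le2^{-j\alpha}$. Applying Cauchy–Schwarz on $\mathcal E_{\Xi_0}$ and on each $\mathcal E_{\Xi_j}\setminus\mathcal E_{\Xi_{j-1}}$, we get

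$$\mathbb E\sqrt{\hat\Phi}=O\Big(\kappa\epsilon\sum_{j\ge0}2^{j(1-\alpha)}\Big)=O(\kappa\epsilon),$$

uniformly in $u$. Neither $\gamma$ nor $\rho$ depends on $u$, so Lemma 3 with $\Xi=\infty$ shows that $\mathbb E\hat\Phi$ grows at most like $u^{2-\alpha}$. We may thus fix $u$, depending only on the parameters, with $\mathbb E\hat\Phi/u\le\kappa\epsilon$. By (11), again $\mathbb E\|\nabla F(\hat z)\|=O(\kappa\epsilon)$.

In both cases, the starting model of the job containing $\hat z$ is within $\rho$ of $\hat z$, and its round index is independent of the noise. Taking $\kappa$ small proves (2). ∎

### B.3 The Delay Term

**Proof of Proposition 1.** We use the chain function of Carmon et al. (2020), in the form of Lemma 2 of Arjevani et al. (2023). For every $\nu\ge1$ there is $f:\mathbb R^\nu\to\mathbb R$ with the following properties.

- Its gradient is $152$-Lipschitz, $f(0)-\inf f\le12\nu$, and $\|\nabla f\|_\infty\le23$.
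- If $|x[i]|\le1/2$ for all $i>j$, then $\nabla f(x)$ is supported on the first $j+1$ coordinates.
- If $x[\nu]=0$, then $\|\nabla f(x)\|>1$.

Take $\nu=\lfloor m/1824\rfloor$, $\lambda=152\epsilon/L$ and $F(x)=\epsilon\lambda f(x/\lambda)$ on the first $\nu$ coordinates, with no noise. This is a valid instance.

By (4), the query points of a job differ from its starting model by at most $23\epsilon/L<\lambda/2$ in each coordinate. So if that model is supported on the first $j$ coordinates, all gradients of the job are supported on the first $j+1$. Clipping, weighting and DC do not enlarge supports. By induction, $x_t$ is supported on the first $\lceil t/\tau\rceil$ coordinates. Hence $\|\nabla F(x_t)\|>\epsilon$ for all $t\le(\nu-1)\tau$. ∎
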